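# Bisimulation Is Cheaper Than Reconstruction in Hidden-Parameter Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden-parameter block MDPs (HiP-BMDPs) describe tasks that share an observation process but differ in their latent dynamics. They were introduced to make the cost of learning depend on the samples collected across all tasks together. We show that this can be achieved in polynomial time, exploration included. For $N$ tasks with linearly decodable observations in dimension $D$, our algorithm learns a shared bisimulation abstraction and near-optimal policies from about $1+D/N$ episodes per task. It needs no similarity, separation or reachability assumption, and the abstraction transfers to unseen tasks. Predicting the next observation is harder. With $D$ possible observations, the same data suffice statistically, but the polynomial-time rate is $1+D/\sqrt N$. We give an algorithm with this rate and a matching lower bound under the noisy XOR hypothesis. An efficient agent can therefore solve a family of tasks from quadratically fewer short tasks than it needs to model them.

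## 1 Introduction

The promise of multi-task reinforcement learning (MTRL) is that many short tasks can stand in for one long one. Zhang et al. (2021a) proposed the HiP-BMDP as a setting for this idea, with a bound that depends on the number of samples aggregated over tasks. Their bound takes as given a state abstraction, estimates of the task parameters, and a dataset covering the abstract states. It leaves open whether an agent can obtain these when no single task supplies enough data.

There is a computational reason for doubt. A transition involves a task, an observation and a next observation. The dynamics of the family thus form a low-rank tensor of order three, and efficient methods for such tensors need far more samples than there are parameters. Provable exploration methods for block MDPs rely on relating consecutive observations, so they appear to meet this barrier in the multi-task setting.

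We show that the barrier applies to modeling observations, and that exploration, control and bisimulation avoid it. For $N$ tasks and $D$ possible observations, the numbers of episodes needed per task are as follows.

| Goal | Unlimited computation | Polynomial time |
|---|---|---|
| Bisimulation abstraction and near-optimal policies | $1+D/N$ | $1+D/N$ |
| Model of the next observation | $1+D/N$ | $1+D/\sqrt N$ |

The table omits logarithms and polynomial factors in the numbers of latent states and actions, the horizon and the inverse accuracy. The lower bound for the last entry assumes that noisy XOR is hard, and matches in the exponent. All other bounds are unconditional.

**Key contributions.** Our main result is the upper right entry, which holds more generally for linearly decodable observations in $\mathbb R^D$ (Theorem 1). To our knowledge it is the first polynomial-time algorithm that explores such a family at the pooled rate. The learned encoder lets a tabular algorithm solve a new task at a cost independent of $D$ (Theorem 2). Theorems 3 and 4 determine the cost of observation models, giving a computational reason to prefer bisimulation to reconstruction.

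## 2 Background

We use an episodic **HiP-BMDP** with $S$ latent states, $A$ actions and horizon $H$. At step $h$ of a task with parameter $\theta$, the agent sees $x_h\sim q_h(\cdot\mid s_h)$ and plays $a_h$. The reward and next state are drawn as $(r_h,s_{h+1})\sim T_{\theta,h}(\cdot\mid s_h,a_h)$, with $r_h\in\{0,1\}$. The emissions $q_h$ are unknown and shared by all tasks. Dynamics and rewards may depend on $\theta$ arbitrarily.

All episodes begin with the same state and observation. A random start can be modeled by one extra step, and rewards in $[0,1]$ by random rounding. We write $V^\pi_\theta$ and $V^*_\theta$ for expected and optimal returns. Policies may depend on the history.

**Assumption 1 (Linear block structure).** Observations lie in $\mathcal X\subseteq\mathbb R^D$. For each $h$ there is an unknown matrix $U_h$ such that $U_hx=e_s$ almost surely when $x\sim q_h(\cdot\mid s)$. We write $\phi_h(x)=s$.

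No norm or conditioning bound is imposed. One-hot encoding shows that the assumption holds for every block structure on $D$ possible observations. We call this the **finite case**.

Our computational lower bound, and no other result, uses the **noisy XOR hypothesis** (Feige, 2002; Alekhnovich, 2003; see Kothari et al., 2017, for evidence). Draw secrets $\sigma^1,\dots,\sigma^k\in\{\pm1\}^n$ uniformly. An equation consists of a uniform index $(j_1,\dots,j_k)\in[n]^k$ and a sign $y$. In the *planted* case, $y=\prod_l\sigma^l_{j_l}$, flipped with probability $1/4$. In the *null* case, $y$ is uniform.

**Assumption 2 (Noisy XOR).** For fixed $k\ge3$ and $c>0$, no randomized polynomial-time algorithm distinguishes the two cases with advantage $1/2$, for all large $n$, from $n^{k/2-c}$ independent equations.

The usual form with one secret implies this one: split the variables into $k$ blocks and keep the equations with one variable in each block.

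## 3 Pooling Samples in HiP-BMDPs

### 3.1 The Model

The agent faces tasks $\theta_1,\dots,\theta_N$, which it knows only by their labels $i\in[N]$. It may play at most $m$ episodes in each, in any order, with no resets to intermediate states. This cap reflects the round-robin training of Zhang et al. (2021a). The regime of interest is $m\ll D$. We write $\mathbb E_i$ for the uniform average over tasks and abbreviate the subscript $\theta_i$ to $i$.

An *encoder* $\hat\phi$ consists of maps $\hat\phi_h:\mathcal X\to[S]$, with $\hat\phi_{H+1}\equiv1$. An *abstract model* $\bar T$ is a tabular MDP on $[S]$ started at $\hat\phi_1(x_1)$. Let $\hat\Phi T_{\theta,h}(x,a)$ be the true law of $(r_h,\hat\phi_{h+1}(x_{h+1}))$ given $x_h=x$ and $a_h=a$.

**Definition 1 (Bisimulation error).**
$$\mathcal E_\theta(\hat\phi,\bar T)=\sup_\pi\ \mathbb E^\pi_\theta\sum_{h=1}^H\big\|\hat\Phi T_{\theta,h}(x_h,a_h)-\bar T_h(\hat\phi_h(x_h),a_h)\big\|_1 .$$

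This is an $L^1$ counterpart of the errors $\epsilon_R,\epsilon_T$ of Zhang et al. (2021a). Because of the supremum over policies, making it small requires exploration.

**Definition 2 (World-model error).** In the finite case, a *world model* $\hat T$ gives a distribution $\hat T_h(x,a)$ over next observations. Its error is
$$\mathcal W_\theta(\hat T)=\sup_\pi\ \mathbb E^\pi_\theta\sum_{h<H}\big\|\mathbb P_\theta(x_{h+1}=\cdot\mid x_h,a_h)-\hat T_h(x_h,a_h)\big\|_1 .$$

### 3.2 Learning the Abstraction

The algorithm never fits a function of all three of $(i,x_h,x_{h+1})$. It fits two kinds of functions, each a low-rank matrix learnable by semidefinite programming (Appendix A).

- **Task regression** fits a label in $[0,1]$ with conditional mean $g(i,\phi_h(x))$.
- **Pair regression** fits a label in $[0,1]$ with conditional mean $g(\phi_h(x),\phi_{h+1}(x'))$. It does not see the task.

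These suffice because probabilities are nonnegative. A state that is easy to reach but rarely visited has a rarely visited predecessor. The predecessor varies with the task, but there are only $S$ candidates, so many tasks share one. Averaging over tasks can cancel the signed correlations that a world model needs, but it cannot cancel this link. It can only dilute it, and reweighting the tasks prevents that.

For a law $p$ on latent states, $x\sim p$ means an observation emitted from $s\sim p$. The polynomial parameters $L,B,M,1/\tau$ are set in Appendix B. Let $\lambda(u)=\min\{B,u/(1-u)\}$. Every sample below comes from fresh episodes.

**Phase 1: exploration.** For $h=1,\dots,H-1$, each task has a mixture of policies, its *cover* for step $h$. The cover for step 1 is trivial. Let $\rho_i$ be the law of $s_h$ under the cover of task $i$, and let $\bar\rho=\mathbb E_i\rho_i$. Let $\mu$ be the law of $s_{h+1}$ when a uniformly random task runs its cover and then plays a uniform action.

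1. *Reweight the tasks.* By task regression, fit $\hat f_i$ to an equal mixture of $x\sim\bar\rho$ with label 1 and $x\sim\rho_i$ with label 0. Draw anchors $x^1,\dots,x^M\sim\bar\rho$ and set $w^j_i=1+\lambda(\hat f_i(x^j))$.

2. *Score rarity.* For each $j$, generate pairs $(x,x')=(x_h,x_{h+1})$ by choosing a task with probability proportional to $w_i^j$, running its cover and playing a uniform action. Label each pair by a fair coin. On label 0, replace $x'$ by an independent draw from $\mu$. Fit $\hat F_j$ by pair regression. Draw $x^{j1},\dots,x^{jM}$ from the law of $x$ in these pairs, and set
$$\hat b(x')=\max_{j,k}\lambda\big(\hat F_j(x^{jk},x')\big).$$

3. *Extend the cover.* For $\ell=1,\dots,L$, fit $\hat g^\ell_i$ by task regression to an equal mixture of $\ell$ sources: $x'\sim\mu$ with label 1, and $x_{h+1}$ under each of $\pi^1_i,\dots,\pi^{\ell-1}_i$ with label 0. Compute policies $\pi^\ell_i$ by PSDP for the reward
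$$\hat r_i^\ell(x_{h+1})=\min\{1,\hat b(x_{h+1})\,\hat g_i^\ell(x_{h+1})\}.$$
The cover for step $h+1$ is the uniform mixture of $\pi^1_i,\dots,\pi^L_i$.

PSDP (Bagnell et al., 2003) works backward over $t=h,\dots,1$. For each action $a$, it runs the cover for step $t$, plays $a$, and follows the decision rules already chosen. It fits the final reward as a function of $(i,x_t)$ by task regression, and acts greedily at step $t$.

**Phase 2: abstraction.** For $h=H,\dots,1$, let $\rho_i$ and $\bar\rho$ refer to step $h$.

4. *Fit signatures.* For each action $a$ and outcome $o\in\{0,1\}\times[S]$, fit $\hat u_{i,a,o}(x)$ by task regression to an equal mixture of two sources. The first is $x\sim\bar\rho$ with label 0. The second runs the cover of task $i$, plays $a$, and labels $x_h$ by $\mathbf 1[(r_h,\hat\phi_{h+1}(x_{h+1}))=o]$. Give these arrays the norm $\|u\|=\mathbb E_i\sum_{a,o}|u_{i,a,o}|$.

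5. *Cluster.* Draw $M$ new anchors from $\bar\rho$. Scan their signatures $\hat u(x)$, keeping each one that is more than $2\tau$ from all those kept so far, up to $S$ in total. Call them $c_1,c_2,\dots$. Let $\hat\phi_h(x)$ be the index of the one nearest to $\hat u(x)$. Let $\bar T_{i,h}(z,a)$ be $(c_z)_{i,a,\cdot}$ normalized to sum to one, or any distribution if this vector is zero.

### 3.3 Theoretical Analysis

Running times count arithmetic operations. Outer expectations are over the data and the algorithm's randomness.

**Finite Sample Analysis.**

**Theorem 1 (Pooled sample complexity).** *Under Assumption 1, for every $\epsilon\in(0,1)$ and any $N$ tasks, the algorithm runs in time $\mathrm{poly}(N,D,S,A,H,1/\epsilon)$ and plays at most*
$$\mathrm{poly}(S,A,H,1/\epsilon)\Big(1+\frac DN\Big)+\log N$$
*episodes in each task. Its output satisfies $\mathbb E\,\mathbb E_i\,\mathcal E_i(\hat\phi,\bar T_i)\le\epsilon$. If $\hat\pi_i$ is an optimal policy of $\bar T_i$, executed through $\hat\phi$, then*
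$$\mathbb E\,\mathbb E_i\big[V^*_i-V_i^{\hat\pi_i}\big]\le H\epsilon .$$

The proof is in Appendices B and C. With $N=D$ tasks, the cost of each task depends only logarithmically on the observation dimension.

**Transfer Bounds.** The quality of an encoder depends only on how it confuses latent states, so it generalizes to unseen tasks.

**Theorem 2 (Transfer).** *In Theorem 1, suppose that the training tasks and a new task $\theta$ are drawn independently from a distribution $P_\Theta$. Then*
$$\mathbb E\min_{\bar T}\mathcal E_\theta(\hat\phi,\bar T)\le\epsilon':=\epsilon+6SH^{3/2}\sqrt{\log(3HN)/N}.$$
*Take any algorithm that uses $K$ episodes and has expected suboptimality at most $\epsilon_0$ on all tabular MDPs of size $(S,A,H)$. Run through $\hat\phi$ on the new task, it has expected suboptimality at most $\epsilon_0+(K+1)H\epsilon'$.*

The proof is in Appendix C. Standard tabular algorithms have $K=\mathrm{poly}(S,A,H,1/\epsilon_0)$, so polynomially large $1/\epsilon$ and $N$ make this bound at most $2\epsilon_0$.

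**World Models.**

**Theorem 3 (Learning a world model).** *In the finite case, world models with $\mathbb E\,\mathbb E_i\mathcal W_i(\hat T_i)\le\epsilon$ can be learned in polynomial time from*
$$\mathrm{poly}\big(S,A,H,1/\epsilon,\log(2ND)\big)\Big(1+\frac D{\sqrt N}\Big)$$
*episodes per task. With unlimited computation, $D/\sqrt N$ can be replaced by $D/N$.*

**Theorem 4 (Lower bounds).** *Consider the finite case with $S=A=2$, $H=3$ and $D$ even.*

*(a) If $m\le D/(4N)$, no algorithm guarantees expected average suboptimality below $1/4$, or expected average world-model error below $1/2$.*

*(b) Fix integers $0<k_2<2k_1$ and $c>0$. Let $D=2n^{k_1}$, $N=n^{k_2}$ and $m\le D^{1-c}/\sqrt N$. Under Assumption 2, no polynomial-time algorithm guarantees $\mathbb E\,\mathbb E_i\mathcal W_i(\hat T_i)\le1/100$.*

*(c) In the setting of (b), there is a class of instances with $\theta_i\in\{\pm1\}$ on which no polynomial-time algorithm recovers $3/4$ of the parameters $\theta_i$, or $3/4$ of the values of $\phi_2$, up to a global sign and with probability $2/3$. The two parameter values give next-state laws at total variation distance $1/2$.*

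The proofs are in Appendices D and E. Part (b) covers $N=\Theta(D^p)$ for every rational $p\in(0,2)$. Thus, with polylogarithmically many episodes per task, about $D$ tasks suffice for efficient control, whereas an efficient world model needs about $D^2$.

## 4 Related Work

In **multi-task reinforcement learning**, Brunskill and Li (2013) cluster tasks drawn from a finite, separated set. Hu et al. (2021), Lu et al. (2022), Cheng et al. (2022) and Agarwal et al. (2023) prove statistical gains from shared representations, in models that also allow task-specific emissions. They rely on nonconvex least squares or maximum likelihood over all tasks jointly. Joint maximum likelihood produces a world model, so by Theorem 4 it has no efficient substitute at the pooled rate, under Assumption 2. Guo and Moothedath (2026) study estimation when the low-rank structure lies in the rewards.

Our algorithm borrows from work on **exploration in a single block MDP** (Du et al., 2019). Misra et al. (2020) combine contrastive learning with PSDP. Mhammedi et al. (2023) remove reachability assumptions by comparing with truncated policies. Amortila et al. (2024) build covers by repeatedly maximizing estimated density ratios, as our Step 3 does. Rohatgi and Foster (2025) reduce exploration to regression on pairs of observations, and cluster using sampled anchors. Applied to $N$ tasks, these methods need a pair predictor for every task. Our new ingredient, Steps 1 and 2, removes the task from the pair predictor. Golowich et al. (2024) give an algorithm without oracles for a single sparse linear MDP.

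The factor $\sqrt N$ is a known **computational-statistical gap** for multi-layer stochastic block models. Lei and Lin (2023) attain it under a separation condition, and Lei et al. (2024) give a low-degree lower bound. Our hard instance adapts their model, and our reduction follows the link between XOR and tensor completion of Barak and Moitra (2016). Theorem 3 uses the standard device of pairing equations from XOR refutation, and needs no separation.

**Bisimulation** (Givan et al., 2003) has been advocated as an alternative to reconstruction because it discards irrelevant detail (Gelada et al., 2019; Zhang et al., 2021b). Our results identify a different advantage: the two goals have the same statistical rate but different polynomial-time rates.

## 5 Discussion

Samples from many short tasks can be pooled efficiently, even when the agent must find both the abstraction and its exploration policies. The obstacle of Theorem 4 comes from dynamics that do not affect reward. This suggests measuring similarity between tasks in the learned abstraction, since their true hidden parameters may be out of reach.

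The results have limits. The polynomial in Theorem 1 has very high degree, and we make no claim of practical efficiency. The guarantees are averages over tasks, and Theorem 4(b, c) is conditional. Our exploration argument uses the shared emissions of the HiP-BMDP. We do not know whether the rate $1+D/N$ is efficiently attainable when tasks share only the decoder.

## References

- Agarwal, Song, Sun, Wang, Wang, Zhang (2023). Provable benefits of representational transfer in reinforcement learning. COLT.
- Alekhnovich (2003). More on average case vs approximation complexity. FOCS.
- Alon, Naor (2006). Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput.
- Amortila, Foster, Krishnamurthy (2024). Scalable online exploration via coverability. ICML.
- Anthony, Bartlett (1999). *Neural Network Learning: Theoretical Foundations.*
- Arriaga, Vempala (2006). An algorithmic theory of learning: robust concepts and random projection. Mach. Learn.
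- Bagnell, Kakade, Ng, Schneider (2003). Policy search by dynamic programming. NeurIPS.
- Barak, Moitra (2016). Noisy tensor completion via the sum-of-squares hierarchy. COLT.
- Brunskill, Li (2013). Sample complexity of multi-task reinforcement learning. UAI.
- Cheng, Feng, Yang, Zhang, Liang (2022). Provable benefit of multitask representation learning in reinforcement learning. NeurIPS.
- Du, Krishnamurthy, Jiang, Agarwal, Dudík, Langford (2019). Provably efficient RL with rich observations via latent state decoding. ICML.
- Feige (2002). Relations between average case complexity and approximation complexity. STOC.
- Gelada, Kumar, Buckman, Nachum, Bellemare (2019). DeepMDP. ICML.
- Givan, Dean, Greig (2003). Equivalence notions and model minimization in Markov decision processes. Artif. Intell.
- Golowich, Moitra, Rohatgi (2024). Exploring and learning in sparse linear MDPs without computationally intractable oracles. STOC.
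- Guo, Moothedath (2026). Provable multi-task reinforcement learning: a representation learning framework with low rank rewards. arXiv:2604.03891.
- Hu, Chen, Jin, Li, Wang (2021). Near-optimal representation learning for linear bandits and linear RL. ICML.
- Kothari, Mori, O'Donnell, Witmer (2017). Sum of squares lower bounds for refuting any CSP. STOC.
- Lei, Lin (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. JASA.
- Lei, Zhang, Zhu (2024). Computational and statistical thresholds in multi-layer stochastic block models. Ann. Statist.
- Lu, Zhao, Du, Huang (2022). Provable general function class representation learning in multitask bandits and MDPs. NeurIPS.
- Mhammedi, Foster, Rakhlin (2023). Representation learning with multi-step inverse kinematics. ICML.
- Misra, Henaff, Krishnamurthy, Langford (2020). Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML.
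- Rohatgi, Foster (2025). Necessary and sufficient oracles. arXiv:2502.08632.
- Srebro, Shraibman (2005). Rank, trace-norm and max-norm. COLT.
- Tropp (2016). The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII.
- Zhang, Sodhani, Khetarpal, Pineau (2021a). Learning robust state abstractions for hidden-parameter block MDPs. ICLR.
- Zhang, McAllister, Calandra, Gal, Levine (2021b). Learning invariant representations for reinforcement learning without reconstruction. ICLR.

## A Regression Bounds

Throughout, $C$ denotes an absolute constant and $\mathrm{clip}$ is projection onto $[0,1]$. The next lemma combines the max-norm relaxation (Srebro and Shraibman, 2005) with random projection (Arriaga and Vempala, 2006).

**Lemma 1.** *Let $(z_t,z'_t,y_t)\in\mathbb R^d\times\mathbb R^{d'}\times[0,1]$, $t\le n$, be independent, and let $\mathcal D$ be the average of their laws. Suppose that $\mathbb E[y_t\mid z_t,z'_t]=\langle Uz_t,Vz'_t\rangle$ for unknown matrices with $\|Uz_t\|^2\le S$ and $\|Vz'_t\|^2\le1$ almost surely. If $\eta\in(0,1)$ and $n\ge CS(d+d')/\eta^6$, a polynomial-time algorithm returns a $[0,1]$-valued $\hat f$ with*
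$$\mathbb E\,\mathbb E_{\mathcal D}\big|\hat f(z,z')-\langle Uz,Vz'\rangle\big|\le\eta .$$

*Proof.* Let $k=\lceil6S/\eta^2\rceil$. Over positive semidefinite block matrices $X$ of order $d+d'$, minimize
$$\frac1n\sum_t(z_t^\top X_{12}z'_t-y_t)^2\quad\text{subject to}\quad z_t^\top X_{11}z_t\le S,\quad z_t'^\top X_{22}z'_t\le1\quad\text{for all }t.$$
Restrict each input to the span of its samples and make its empirical second moment the identity. The feasible set then has trace at most $S+1$ and contains a ball of radius $1/(2n)$ around $I/(2n)$. The ellipsoid method therefore finds a feasible $1/k$-optimal point in polynomial time. The Gram matrix of $[U\ V]$ is feasible.

Factor the solution as the Gram matrix of $[\hat U\ \hat V]$. Draw $G$ with $k$ rows and independent uniform entries $\pm k^{-1/2}$, and return $\hat f=\mathrm{clip}\langle G\hat Uz,G\hat Vz'\rangle$. At each sample, the projected inner product is unbiased with variance at most $2S/k$. So the expected empirical squared loss exceeds that of the true regression function by at most $3S/k\le\eta^2/2$.

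Before clipping, $\hat f$ is a quadratic polynomial in $k(d+d')$ parameters. By Warren's bound on sign patterns, this class has pseudo-dimension $O(k(d+d'))$ (Anthony and Bartlett, 1999, Ch. 8). Symmetrization, contraction and chaining, which require only independence, bound the expected uniform deviation of the loss by $C\sqrt{k(d+d')/n}\le\eta^2/2$. Excess squared risk equals squared $L^2(\mathcal D)$ error, and Jensen's inequality concludes. ∎

For task regression take $z=e_i$, $Ue_i=(g(i,s))_s$, $z'=x$ and $V=U_h$. For pair regression take $z=x$, $U=g^\top U_h$, $z'=x'$ and $V=U_{h+1}$. Expected mean absolute error $\eta$ is thus attained with
$$m_0=O\big(S\eta^{-6}(1+D/N)\big)\ \text{samples per task},\qquad n_0=O(S\eta^{-6}D)\ \text{pairs},$$
respectively. In every call of Section 3.2, the observations and the label are independent given the latent states, and the observations follow the shared emissions. The conditional means therefore have the required form.

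## B Exploration Bounds

Set $\delta=\epsilon/(26H^2)$ and $\beta=\delta/(AS^2)$. Let $L$ be the least positive integer with $576\,S\log(1+L)\le\beta\delta L$, and put
$$B=\frac L\beta,\quad M=\Big\lceil2B^2\log\frac S\delta\Big\rceil,\quad\tau=\frac\delta{12SL},\quad\xi=\frac\delta{200M^4},\quad\eta=\frac{\delta\xi}{4HM}.$$
Then $\max(HA,AS^2)\le1/\beta\le L\le B$ and $2B^2\le M$. The function $\lambda$ is $4B^2$-Lipschitz on $[0,1]$.

The algorithm makes at most $H(1+M+L(1+HA)+2SA)\le4HM$ regression calls, each with accuracy $\eta$. By Markov's inequality, except with probability $\delta$, every call has mean absolute error at most $\xi$. Each failure probability below is conditional on a past in which all completed calls have this property.

Call $(i,s)$ *known* at step $h$, written $(i,s)\in K_h$, if $\rho_i(s)\ge1/L$. Call $s$ *common* if $\bar\rho(s)\ge1/B$. Let $\mathcal K_h$ be the event that $(i,s_t)\in K_t$ for all $t\le h$. For a family of policies $\pi=(\pi_i)$, the symbols $\mathbb P^\pi$ and $\mathbb E^\pi$ include a uniform choice of task. Under any policy, $x_t$ has law $q_t(\cdot\mid s_t)$ given $s_t$. Hence, for $\Delta\ge0$,
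$$\mathbb E^\pi\big[\mathbf 1_{K_t}(i,s_t)\Delta_i(x_t)\big]\le L\,\mathbb E_i\mathbb E_{x\sim\rho_i}\Delta_i(x),\tag{1}$$
where $\rho_i$ refers to step $t$.

Fix $h<H$. Let $P_i(s'\mid s)$ be the latent transition of task $i$ under a uniform action, and set
$$\kappa(s,s')=\mathbb E_i\big[\mathbf 1_{K_h}(i,s)P_i(s'\mid s)\big].$$
Call $s'$ *relevant* if $\kappa(s,s')\ge\beta$ for some $s$, called a *parent*. Both $\bar\rho(s)$ and $\mu(s')$ are at least $\kappa(s,s')/L$. So parents are common, and relevant states have $\mu(s')\ge1/B$.

**Lemma 2 (Rarity score).** *Except with probability $4\delta$, we have $\mathbb E_{x'\sim\mu}\hat b(x')\le S+1$ and, for every relevant $s'$,*
$$\mathbb P_{x'\sim q_{h+1}(\cdot\mid s')}\Big[\hat b(x')\ge\frac\beta{12\mu(s')}\Big]\ge\frac12 .$$

*Proof.* The target of Step 1 is $f_i=\bar\rho/(\bar\rho+\rho_i)$. On states with $\bar\rho(s)>0$, let $W_i(s)=\lambda(f_i(s))=\min\{B,\bar\rho(s)/\rho_i(s)\}$. Then
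$$W_i(s)\rho_i(s)\le\bar\rho(s),\quad\text{with equality if }(i,s)\in K_h.\tag{2}$$
Let $s^j=\phi_h(x^j)$ and $e_j=\mathbb E_i|w^j_i-1-W_i(s^j)|$. The mean of $e_j$ over the anchor is at most $8B^2\xi$. So all $e_j\le\beta/(2B)$, except with probability $16MB^3\xi/\beta\le\delta$. Every common state occurs among the $s^j$, except with probability $Se^{-M/B}\le\delta$.

The $j$-th reweighted mixture has latent transition
$$G_j(s'\mid s)=\frac{\mathbb E_i[w^j_i\rho_i(s)P_i(s'\mid s)]}{\mathbb E_i[w^j_i\rho_i(s)]}.$$
Suppose that $s=s^j$ is a parent of $s'$. Then $e_j\le\beta\bar\rho(s)/2$. By (2), the numerator is at least $\bar\rho(s)\kappa(s,s')-e_j\ge\beta\bar\rho(s)/2$. The denominator is at most $2\bar\rho(s)+e_j\le3\bar\rho(s)$. Therefore
$$G_j(s'\mid s)\ge\beta/6.\tag{3}$$
This bound does not depend on $L$, which is the purpose of the reweighting.

Each reweighted mixture gives a common state probability at least $1/(2B^2)$, since $1\le w_i^j\le2B$. Write $s^{jk}=\phi_h(x^{jk})$. Except with a further probability $Se^{-M/(2B^2)}\le\delta$, every common $s$ has indices $j,k$ with $s^j=s^{jk}=s$.

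The target of Step 2 is $G_j/(G_j+\mu)$. On the support of $\mu$, define
$$b(s')=\max_{j,k}\min\{B,\,G_j(s'\mid s^{jk})/\mu(s')\}.$$
Since $b\le1/\mu$, we have $\mathbb E_\mu b\le S$. For relevant $s'$, (3) and $\mu(s')\ge1/B$ give $b(s')\ge\beta/(6\mu(s'))$.

The mean of $\mathbb E_\mu|\hat b-b\circ\phi_{h+1}|$ over the $x^{jk}$ is at most $8M^2B^2\xi$. So this error is at most $\beta/24$, except with probability $192M^2B^2\xi/\beta\le\delta$. The first claim follows. Conditional on $s'$, the error is at most $\beta/(24\mu(s'))$, and Markov's inequality gives the second. ∎

**Lemma 3 (PSDP).** *For a reward $\hat r_i(x_{h+1})\in[0,1]$, the output $\hat\pi$ of PSDP satisfies, for every family $\pi$,*
$$\mathbb E^\pi[\mathbf 1_{\mathcal K_h}\hat r]\le\mathbb E^{\hat\pi}[\hat r]+HAL\xi .$$

*Proof.* Suppress $i$. Let $Q_t(s,a)$ be the action value of $\hat\pi$ and $\hat Q_t$ its estimate. Put $V_t(x)=Q_t(\phi_t(x),\hat\pi_t(x))$, $V_{h+1}=\hat r$, and $\Delta_t(x)=\sum_a|\hat Q_t(x,a)-Q_t(\phi_t(x),a)|$. Greediness gives $Q_t(s_t,a)\le V_t(x_t)+\Delta_t(x_t)$ for all $a$. Using $V_t\ge0$ and (1),
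$$\mathbb E^\pi[\mathbf 1_{\mathcal K_t}V_{t+1}(x_{t+1})]=\mathbb E^\pi[\mathbf 1_{\mathcal K_t}Q_t(s_t,a_t)]\le\mathbb E^\pi[\mathbf 1_{\mathcal K_{t-1}}V_t(x_t)]+AL\xi .$$
Iterate down to $t=1$. ∎

**Lemma 4 (Coverage).** *Suppose that all calls in Phase 1 have error at most $\xi$ and that the conclusion of Lemma 2 holds at every step. Then $\mathbb P^\pi(\mathcal K_H)\ge1-3H\delta$ for every family $\pi$.*

*Proof.* The event $\mathcal K_1$ is certain, so it suffices to show $\mathbb P^\pi(\mathcal K_h\setminus\mathcal K_{h+1})\le3\delta$. An irrelevant $s'$ has
$$\mathbb P^\pi(\mathcal K_h,\ s_{h+1}=s')\le A\sum_s\kappa(s,s')\le AS\beta .$$
Irrelevant states thus contribute at most $\delta$ in total. Let $p$ be the probability of $\mathcal K_h\setminus\mathcal K_{h+1}$ with $s_{h+1}$ relevant.

Let $d^\ell_i$ be the law of $s_{h+1}$ under $\pi_i^\ell$, and let $C^\ell_i=\mu+\sum_{k<\ell}d^k_i$. The target of Step 3 is $g^\ell_i=\mu/C^\ell_i$. Let $e^\ell_i(s')$ be the mean absolute error of $\hat g_i^\ell$ given $s'$. The regression data have latent law $C_i^\ell/\ell$, so
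$$\mathbb E_i\sum_{s'}C^\ell_i(s')e^\ell_i(s')\le L\xi.\tag{4}$$

*Escaping earns reward.* If $s'$ is relevant and $(i,s')\notin K_{h+1}$, then $C^\ell_i(s')\le2$, so $g^\ell_i(s')\ge\mu(s')/2$. By Lemma 2, the mean of $\hat r^\ell_i$ given $s'$ is at least $\beta/48-Be^\ell_i(s')$. On relevant states $C^\ell_i\ge\mu\ge1/B$, so (4) yields, for every $\ell$,
$$\mathbb E^\pi[\mathbf 1_{\mathcal K_h}\hat r^\ell]\ge\beta p/48-B^2L\xi.\tag{5}$$

*Little reward is collected in total.* Let $\nu(s')=\mu(s')\,\mathbb E[\hat b(x')\mid s']$, so that $\sum_{s'}\nu(s')\le S+1$. Where $C_i^\ell(s')\le1$, bound the reward by 1. Elsewhere its conditional mean is at most $\nu(s')/C^\ell_i(s')+Be_i^\ell(s')$, and $d_i^\ell(s')\le C_i^\ell(s')$. With (4), this gives
$$\mathbb E^{\pi^\ell}[\hat r^\ell]\le\mathbb E_i\sum_{s'}2(1+\nu(s'))\frac{d^\ell_i(s')}{1+C^\ell_i(s')}+BL\xi .$$
Since $u\le2\log(1+u)$ on $[0,1]$, telescoping gives $\sum_\ell d^\ell_i/(1+C^\ell_i)\le2\log(1+L)$. Hence
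$$\frac1L\sum_\ell\mathbb E^{\pi^\ell}[\hat r^\ell]\le\frac{12S\log(1+L)}L+BL\xi.\tag{6}$$
Combining (5), Lemma 3 and (6),
$$p\le\frac{576\,S\log(1+L)}{\beta L}+48B(B^2+B+HA)\xi\le2\delta.\qquad∎$$

## C Proofs of the Abstraction and Transfer Bounds

For a probability vector $v$, a number $p>0$ and a nonnegative vector $c$, the triangle inequality through $c/p$ gives
$$\big\|v-c/\|c\|_1\big\|_1\le2\|pv-c\|_1/p.\tag{7}$$
When $c=0$, this holds with any distribution in place of $c/\|c\|_1$.

**Proof of Theorem 1.** *Clustering.* Fix $h$ and condition on $\hat\phi_{h+1}$. The law $v_i(s,a)=\hat\Phi T_{i,h}(x,a)$ depends on $x$ only through $s=\phi_h(x)$, however inaccurate $\hat\phi_{h+1}$ is. The target of Step 4 is
$$u(s)_{i,a,\cdot}=p_i(s)v_i(s,a),\qquad p_i=\frac{\rho_i}{\rho_i+\bar\rho}.$$
There are $2SA$ calls, so $\mathbb E_{x\sim\bar\rho}\|\hat u(x)-u(\phi_h(x))\|\le4SA\xi$.

Except with probability $4SAM\xi/\tau=48BM\xi\le\delta$, every anchor's signature is within $\tau$ of its target. Except with probability $\delta$, the anchors include every common state. Then at most one signature per latent state is kept, so the cap of $S$ excludes nothing. Each common $s$ has a center within $3\tau$ of $u(s)$. For $x$ emitted by such a state,
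$$\|u(s)-c_{\hat\phi_h(x)}\|\le2\|\hat u(x)-u(s)\|+3\tau.\tag{8}$$

*Bisimulation error.* Fix a family $\pi$, and split the step-$h$ term of Definition 1, averaged over tasks, into three parts.

- Pairs $(i,s_h)\notin K_h$ contribute at most $6H\delta$, by Lemma 4.
- A state that is not common is known for at most a fraction $L\bar\rho(s)<\beta$ of the tasks. These known pairs contribute at most $2S\beta\le2\delta$.
- Known pairs have $p_i(s)\ge1/(2L)$. By (7) and (8), those with $s$ common contribute at most $4L(8SAB\xi+3S\tau)\le2\delta$.

Summing over $h$ and maximizing over $\pi$ gives $\mathbb E_i\mathcal E_i\le10H^2\delta$.

*Episodes.* Each task plays at most $4HMm_0$ episodes for its own regression samples. All other episodes go to randomly chosen tasks, and number at most $n_1=4HM(Nm_0+2n_0)+3HM^2$. Each goes to a given task with conditional probability at most $2B/N$. By the exponential moment bound and a union bound, no task receives more than $4Bn_1/N+\log(N/\delta)$ of them, except with probability $\delta$. If this would be exceeded, the algorithm stops with an arbitrary output. The episode bound follows. The time bound follows from Lemma 1, since each policy is described by at most $HA$ fitted functions.

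The failure probabilities total at most $2\delta+6H\delta\le8H\delta$, and $\mathcal E_i\le2H$ always. So $\mathbb E\,\mathbb E_i\mathcal E_i\le26H^2\delta=\epsilon$.

*Value.* Let $\bar V,\bar Q$ be the optimal values of $\bar T_i$, and put $z_h=\hat\phi_h(x_h)$. For any policy,
$$V_i^\pi-\bar V_1(z_1)=\mathbb E_i^\pi\sum_h\big[r_h+\bar V_{h+1}(z_{h+1})-\bar V_h(z_h)\big],$$
where the expectation is within task $i$. Replacing each $r_h+\bar V_{h+1}(z_{h+1})\in[0,H]$ by $\bar Q_h(z_h,a_h)$ changes the right side by at most $H\mathcal E_i/2$. The resulting terms are nonpositive, and they vanish for $\hat\pi_i$. Hence $V_i^*-V_i^{\hat\pi_i}\le H\mathcal E_i$. ∎

**Proof of Theorem 2.** Let $\Gamma_h(z\mid s)=q_h(\hat\phi_h^{-1}(z)\mid s)$. Then $\mathcal E_\theta(\hat\phi,\bar T)$ is the optimal value of a finite MDP on pairs $(s,z)$, with per-step rewards in $[0,2]$. This MDP is determined by $\theta$, $\bar T$ and $\Gamma$. Write $e_\theta(\Gamma)\in[0,2H]$ for the minimum over $\bar T$.

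Suppose that every row of $\Gamma$ moves by at most $\zeta$ in $\ell_1$. Each reward then moves by at most $\zeta$, and the trajectory law of any policy by at most $H\zeta/2$ in total variation. So $e_\theta$ moves by at most $2H^2\zeta$. The set of all $\Gamma$ has a $\zeta$-net of size $(3/\zeta)^{S^2H}$. With $\zeta=1/(HN)$, Hoeffding's maximal inequality gives
$$\mathbb E\sup_\Gamma\big[\mathbb E_\theta e_\theta(\Gamma)-\mathbb E_ie_i(\Gamma)\big]\le\frac{4H}N+2H\sqrt{\frac{S^2H\log(3HN)}{2N}}.$$
Together with Theorem 1, this proves the first claim.

Let $\bar T$ attain the minimum $e$ for the new task. Couple an encoded episode with an episode of $\bar T$ one step at a time. They differ with probability at most $e/2$. The tabular algorithm therefore returns the same policy in both, except with probability $Ke/2$. The two values of any abstract policy differ by at most $He/2$. Finally, $V_\theta^*\le\bar V_1(z_1)+He/2$, as shown above. The expected suboptimality is thus at most $\epsilon_0+(K/2+1)He$. Take expectations. ∎

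## D Proof of the World-Model Upper Bound

We use two published results. Write $\|R\|_{\infty\to1}=\max f^\top Rg$ over sign vectors $f,g$.

- A randomized polynomial-time algorithm returns sign vectors with $\mathbb Ef^\top Rg\ge\frac12\|R\|_{\infty\to1}$ (Alon and Naor, 2006).
- For independent centered $d\times d$ matrices $Z_i$, let $v=\max\{\|\sum\mathbb EZ_iZ_i^\top\|,\|\sum\mathbb EZ_i^\top Z_i\|\}$. Then (Tropp, 2016)
$$\mathbb E\Big\|\sum Z_i\Big\|\le C\sqrt{v\log 2d}+C\log(2d)\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2}.\tag{9}$$

**Lemma 5.** *In the finite case, suppose that task $i$ supplies independent samples $(x,x',y)\sim\mathcal D_i$. Here $(s,s',y)$ has an arbitrary law with $y\in[0,1]$, and $x,x'$ are emitted independently from $s,s'$ at steps $h,h+1$. The regression functions $F_i(x,x')$ can be learned in polynomial time, to expected mean absolute error $\eta$ averaged over tasks, from $\mathrm{poly}(S,1/\eta,\log(2ND))(1+D/\sqrt N)$ samples per task.*

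*Proof.* We use boosting with the inner product $\langle G,G'\rangle=\mathbb E_i\mathbb E_{\mathcal D_i}[G_iG'_i]$, starting from $\hat F=0$. In a given round, put $\Delta=F-\hat F$ and
$$R_i=\mathbb E_{\mathcal D_i}\big[(y-\hat F_i(x,x'))\,e_xe_{x'}^\top\big].$$
Let $\hat R_i,\hat R'_i$ be independent empirical estimates, each from $n$ fresh samples. Define
$$\mathcal R=\mathbb E_i[R_i\otimes R_i^\top],\qquad\hat{\mathcal R}=\mathbb E_i[\hat R_i\otimes\hat R_i'^\top],\qquad e=\mathbb E\|\hat{\mathcal R}-\mathcal R\|_{\infty\to1}.$$

*Estimation error.* Let $\omega(x)=1/D+\sum_sq_h(x\mid s)$, and define $\omega'$ likewise at step $h+1$. Each sums to $S+1$ and dominates the corresponding marginal of every $\mathcal D_i$. Divide entry $(x,x')$ of $\hat R_i$ and $\hat R_i'$ by $\sqrt{\omega(x)\omega'(x')}$ to get $Y_i$ and $Y'_i$. Let $Z_i$ be the centered version of $Y_i\otimes Y_i'^\top$. Then $e\le(S+1)^2\,\mathbb E\|\sum_iZ_i\|/N$.

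A single rescaled sample $W$ satisfies $\|W\|\le D$ and $\mathbb EWW^\top,\mathbb EW^\top W\preceq DI$. Cauchy–Schwarz gives $\|\mathbb EW\|\le1$. With $\varrho=1+D/n$, it follows that $\mathbb EY_iY_i^\top,\mathbb EY_i^\top Y_i\preceq\varrho I$, so $v\le N\varrho^2$ in (9). The matrix Bernstein inequality gives $\mathbb P(\|Y_i\|>1+t)\le2De^{-t/(C\varrho)}$ for $t\ge1$. Hence $(\mathbb E\max_i\|Z_i\|^2)^{1/2}\le C\varrho^2\log^2(2ND)$, and
$$e\le CS^2\log^3(2ND)\big(\varrho/\sqrt N+\varrho^2/N\big).\tag{10}$$

*A descent direction.* Apply the Alon–Naor algorithm to $\hat{\mathcal R}$ to get $f,g$. Draw one more sample $(x_i,x'_i,y_i)$ from each task, and set
$$G_i(x,x')=\big(y_i-\hat F_i(x_i,x_i')\big)\,f(x,x'_i)\,g(x',x_i)\in[-1,1].$$
Then $\mathbb E\langle\Delta,G\rangle=\mathbb Ef^\top\mathcal Rg\ge\frac12\|\mathcal R\|_{\infty\to1}-\frac32e$.

Let $\mathbf 1_s$ be the indicator vector of the block of $s$. Testing $\mathcal R$ on $\mathbf 1_s\otimes\mathbf 1_{s'}$ and $\mathbf 1_{s'}\otimes\mathbf 1_s$ gives $\mathbb E_i(\mathbf 1_s^\top R_i\mathbf 1_{s'})^2\le\|\mathcal R\|_{\infty\to1}$. Each $F_i$ is constant on pairs of blocks, so $\langle\Delta,F\rangle^2\le S^4\|\mathcal R\|_{\infty\to1}$. For $c\ge1$, the inequality $ct^2/(2S^4)\ge t-S^4/(2c)$ now gives
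$$\mathbb E\langle\Delta,cG-\hat F\rangle\ge\|\Delta\|^2-\frac{S^4}{2c}-\frac32ce .$$

Update $\hat F\leftarrow\mathrm{clip}(\hat F+\alpha(cG-\hat F))$. Then
$$\mathbb E\|\Delta_{\rm new}\|^2\le(1-2\alpha)\|\Delta\|^2+\alpha\big(S^4/c+3ce+4\alpha c^2\big).$$
Take $c=3S^4/\eta^2$ and $\alpha=\eta^2/(12c^2)$. If $e\le\eta^2/(9c)$, then $\lceil\log(2/\eta^2)/(2\alpha)\rceil$ rounds give $\mathbb E\|\Delta\|^2\le\eta^2$.

By (10), the condition on $e$ holds once $N$ and $n\sqrt N/D$ both exceed a polynomial in $S$, $1/\eta$ and $\log(2ND)$. If $N$ is too small, list each task polynomially many times. ∎

**Proof of Theorem 3.** Run Phase 1. For each $h<H$ and action $a$, generate pairs in task $i$ by running its cover and playing $a$. Label them by fair coins, and on label 0 replace $x'$ by a draw from $\mu$. Writing $T_i(s'\mid s,a)$ for the latent transition, the regression function is $T_i/(T_i+\mu)$. Fit it to accuracy $\eta'$ by Lemma 5.

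Let $\hat\mu$ be the empirical law of $n'$ observations $x'\sim\mu$. Its expected $\ell_1$ error is at most $\sqrt{D/n'}$. For a parameter $c\ge1$, obtain $\hat T_{i,h}(x,a)$ by normalizing
$$x'\mapsto\hat\mu(x')\min\Big\{c,\frac{\hat F_i(x,x')}{1-\hat F_i(x,x')}\Big\}.$$
With exact inputs, this expression equals $\min\{c\mu(s'),T_i(s'\mid s,a)\}\,q_{h+1}(x'\mid s')$. It loses mass only on states with $\mu(s')<1/c$. Under the covers and action $a$, these states have average probability at most $AS/c$. By (7), the expected $\ell_1$ error under the covers is at most
$$\zeta=2\big(AS/c+8c^2\eta'+c\sqrt{D/n'}\big).$$

Enforce the episode cap as in Theorem 1. By (1) and Lemma 4, and allowing probability $8H\delta$ for failures,
$$\mathbb E\,\mathbb E_i\mathcal W_i\le22H^2\delta+HAL\zeta .$$
Choose $c$, and then $1/\eta'$ and $n'/D$, polynomially large so that $HAL\zeta\le4H^2\delta$. This proves the first claim.

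With unlimited computation, replace Lemma 5 by least squares over all pairs of decoders and all task-specific $S\times S$ tables on a grid of width $\eta'/2$. This class has log-size $O(D\log S+NS^2\log(2/\eta'))$. By Hoeffding's inequality, $\mathrm{poly}(S,1/\eta')(1+D/N)$ samples per task suffice. ∎

## E Proof of the Lower Bounds

States and actions are signs. Observations are pairs $(j,t)\in[D/2]\times\{\pm1\}$. For sign vectors $u,v$, set $\phi_2(j,t)=tu_j$ and $\phi_3(j,t)=tv_j$. Unless stated otherwise, each state emits uniformly from its block. The state $s_2$ is uniform, whatever the first action.

**Proof of Theorem 4(a).** Let $u$ be uniformly random and let all tasks be identical. The only reward is $r_2=\mathbf 1[a_2=s_2]$. Set $s_3=s_2$, and let each state at step 3 emit one fixed, known observation. After $Nm\le D/4$ episodes, at least half of the indices $j$ are unseen at step 2, and their signs $u_j$ are uniform given the data. On such an index, any policy loses $1/2$ in expectation and any prediction of $x_3$ has expected $\ell_1$ error at least 1. ∎

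**Proof of Theorem 4(b).** Let $k=2k_1+k_2$. Split the index of each XOR equation as $(j,j',i)\in[n]^{k_1}\times[n]^{k_1}\times[n]^{k_2}$. In the planted case $y=u_jv_{j'}\theta_i\,\zeta$, where $u_j,v_{j'},\theta_i$ are the corresponding products of secret bits and $\zeta$ is the noise sign.

Draw $N\lceil2m+16\log N\rceil$ equations. By a Chernoff bound, every $i$ occurs at least $m$ times, except with probability $1/N$. We have $Nm\le2n^{k/2-ck_1}$, and both $k_1$ and $k_2$ are less than $k/2$. So these equations, even with $O(N+D)$ additional ones, number at most $n^{k/2-c'}$ for some $c'>0$ and all large $n$.

To simulate an episode of task $i$, take its next unused equation and a uniform sign $t$. Show $x_2=(j,t)$. On action $a$, show $x_3=(j',tay)$. All rewards are zero.

In the planted case, $\phi_3(x_3)=\theta_i\,a\,\phi_2(x_2)\,\zeta$, and $j'$ is uniform and independent of $(j,t,a,\zeta)$. This is exactly the HiP-BMDP in which $s_3=\theta_ia_2s_2$ with probability $3/4$. Its laws of $x_3$ given $(x_2,a_2)$ are at $\ell_1$ distance $1/2$ from uniform. In the null case, the simulation is the HiP-BMDP in which $x_3$ is uniform.

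Run the supposed learner, and compute the $\ell_1$ distance of $\hat T_{i,2}(x,+1)$ from uniform, averaged over $i$ and $x$. By Markov's inequality, with probability at least $0.9-o(1)$ it is at least $0.4$ in the planted case and at most $0.1$ in the null case. This contradicts Assumption 2. ∎

**Proof of Theorem 4(c).** Use the planted instances above, stopping the learner if it exceeds its time or episode bound in the null case. Suppose that it returns signs $\hat\theta_i$ whose correlation $\alpha=\mathbb E_i\hat\theta_i\theta_i$ satisfies $|\alpha|\ge1/2$. On fresh equations, the label $(1+y\hat\theta_i)/2$ has conditional mean
$$\tfrac12+\tfrac14\alpha\,u_jv_{j'}$$
given $(j,j')$. In the null case the conditional mean is $1/2$.

Apply Lemma 1 with one-hot inputs, $S=2$ and $\eta=10^{-3}$, using $O(N+D)$ fresh equations. With probability at least $0.98$, the fit has mean absolute error below $1/16$. Its mean distance from $1/2$ is then above $1/16$ in the planted case and below $1/16$ in the null case. This test has advantage at least $\frac23(0.98)-0.02-o(1)>\frac12$, contradicting Assumption 2.

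Finally, suppose that the learner returns a decoder $\hat\phi_2$ agreeing with $\pm\phi_2$ on $3/4$ of the observations. Put $\hat u_j=(\hat\phi_2(j,1)-\hat\phi_2(j,-1))/2$. The average of $\hat u_ju_j$ has absolute value at least $1/2$. The same test applies, regressing $(1+y\hat u_j)/2$ on $(i,j')$. ∎
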